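# Multi-Class Kernel Learning: The Exact Statistical and Computational Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Rademacher complexity suggests combining $M$ kernels so that the combination fits the data and has a small tail sum of eigenvalues. This criterion is not convex, and existing methods relax it or optimize it locally. We determine, up to constants, the factor that a learner must lose against the best value of the criterion. For multi-class probability estimation with the square loss, this factor is $\Theta(\log M)$, whatever the number of classes and however the kernels are correlated. For polynomial-time algorithms that output kernel weights it is $\Theta(M/\log M)$, assuming the randomized exponential time hypothesis. More generally, in time $2^{O(q)}$ times a polynomial, the best factor is $\Theta(M/q+\log M)$. The computational lower bound already holds for two classes and one Gaussian kernel per input coordinate. The upper bounds come from a change of variables that makes the tail-sum constraint linear.

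## 1. Introduction

Multi-class problems in vision, text and biology often come with many candidate kernels. Multiple kernel learning (MKL) uses the data to combine them. How much this can gain is an old question, since plain averaging is often hard to beat in experiments (Cortes, 2009).

For a single kernel, fast rates are governed by the tail sum of its eigenvalues. Cortes, Kloft and Mohri (2013) therefore proposed to constrain the tail sum of the combined kernel. The manuscript *Multi-Class Kernel Learning: Fast Rate and Algorithms* (Anonymous) develops this proposal for many classes. It observes that the resulting class is not convex, and its algorithms use a weighted sum of the separate tail sums instead. Two questions remain. Can the fast rate of the best combination be attained for arbitrary kernels? Can an efficient MKL algorithm attain it?

We answer both. Call the worst-case ratio between an algorithm's risk and the bound of the best combination its *price*. Our contributions are as follows.

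1) We prove a generalization bound with price $O(\log M)$ and a matching lower bound. More precisely, a combination of effective dimension $D$ costs $D\log(2+M/D)/n$ on $n$ examples. There is no dependence on the number of classes, no $\log n$ factor, and no condition on the kernels.

2) We give an algorithm, `Lev-MKL`, with price $O(M/q+\log M)$ and running time $2^{O(q)}$ times a polynomial.

3) We prove that this trade-off is optimal under the randomized exponential time hypothesis. In particular, the best price of a polynomial-time MKL algorithm is $\Theta(M/\log M)$.

The case $q=1$ only normalizes the kernels and tunes one scalar, and it has price $O(M)$. In the worst case, therefore, efficient kernel learning improves on normalized averaging by at most a logarithmic factor. Unrestricted kernel learning improves on it exponentially.

## 2. Related Work

### 2.1. Kernel Learning Bounds

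**Global bounds.** Srebro and Ben-David (2006) and Cortes, Mohri and Rostamizadeh (2010) bound the cost of learning a kernel at the rate $n^{-1/2}$.

**Local bounds.** Kloft and Blanchard (2011) obtain fast rates for uncorrelated kernels. Those of Koltchinskii and Yuan (2010) and Suzuki (2011) depend on incoherence parameters. Suzuki (2012) removes such conditions with a Bayesian estimator, whose rate is a sum of rates over the active kernels.

**Selection among smoothers.** Arlot and Bach (2009) and Dalalyan and Salmon (2012) select or aggregate from a given family of linear estimators. Our statistical task is to construct a small family that competes with every combination.

### 2.2. Computational Limits

Rank-one kernels give sparse regression, for which several hardness results are known.

- Foster, Karloff and Thaler (2015) rule out a sparsity blow-up of $2^{\log^{1-\delta}M}$ under a quasi-polynomial hardness assumption.
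- Zhang, Wainwright and Jordan (2014) and Lin, Mirrokni and Woodruff (2026) give lower bounds in terms of restricted condition numbers.

Chandrasekaran, Meka and Stavropoulos (2025) review this area and solve the case of random supports. These results do not determine the price of kernel learning in terms of $M$.

### 2.3. Techniques

Lemma 1 is related to the leverage reweighting of Cohen et al. (2015), and its comparison argument is of the kind used in power control (Yates, 1995). Lemma 3 adapts the lower barrier of Batson, Spielman and Srivastava (2012). Versions for high-rank summands and for stable rank are due to de Carli Silva, Harvey and Sato (2016) and Cohen, Nelson and Woodruff (2016). Gaining a logarithm by partitioning is a known device (Halldórsson, 2000). Our reduction combines the disperser idea of Umans (1999) with the perfect hashing idea of Marx (2013).

## 3. Notations and Preliminaries

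There are $K\ge2$ classes and $M\ge2$ kernels $\kappa_1,\dots,\kappa_M$. Let $\eta(x)\in\mathbb R^K$ be the vector of class probabilities at $x$. Given inputs $x_1,\dots,x_n$, let $F\in\mathbb R^{n\times K}$ have rows $\eta(x_i)$. The matrix $Y$ of one-hot labels has independent rows and mean $F$.

Let $G_m$ be the Gram matrix of $\kappa_m$. Kernels with $G_m=0$ get weight zero and are ignored. For $\mu\in\mathbb R_+^M$ put
$$G_\mu=\sum_m\mu_mG_m,\qquad A_\mu=I+G_\mu,\qquad H_\mu=I-A_\mu^{-1}.$$
The regularization parameter is absorbed in $\mu$, so $H_\mu Y$ is the kernel ridge estimate of $F$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $c,C$ for positive absolute constants. Running times refer to rational inputs, and "poly" is a polynomial in the input length.

For $G\succeq0$, let $\|h\|_G^2=\operatorname{tr}(h^\top G^\dagger h)$ if the columns of $h$ lie in the range of $G$, and $\infty$ otherwise. We use the standard identity
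$$\|v\|_{G+G'}^2=\min_{h+h'=v}\big\{\|h\|_G^2+\|h'\|_{G'}^2\big\}.\tag{1}$$
In particular, $\operatorname{tr}(v^\top A_\mu^{-1}v)=\min_h\{\|v-h\|^2+\|h\|_{G_\mu}^2\}$, with minimizer $h=H_\mu v$.

**Definition 1 (Local complexity bound).** Let
$$b(\mu)=\operatorname{tr}(F^\top A_\mu^{-1}F),\qquad d(\mu)=\operatorname{tr}H_\mu,\qquad \mathcal C(\mu)=1+b(\mu)+d(\mu).$$

Here $b$ is the regularized approximation error and $d$ is the effective dimension. Up to a factor of two, $d$ is the optimized tail sum that controls the local Rademacher complexity of a kernel class (Mendelson, 2002):
$$d(\mu)\le\min_{\zeta\ge0}\Big\{\zeta+\sum_{j>\zeta}\lambda_j(G_\mu)\Big\}\le2d(\mu).$$
The map $G\mapsto\operatorname{tr}G(I+G)^{-1}$ is monotone and subadditive. Each row of $Y$ has total variance at most one, so for fixed $\mu$,
$$\mathbb E\|H_\mu Y-F\|^2\le\|A_\mu^{-1}F\|^2+\operatorname{tr}H_\mu^2\le b(\mu)+d(\mu).\tag{2}$$

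**Definition 2 (Price).** An *MKL algorithm* maps $(G_1,\dots,G_M,Y)$, possibly at random, to weights $\hat\mu\in\mathbb R_+^M$. It has *price* $\rho(M)$ if on every instance
$$\mathbb E\|H_{\hat\mu}Y-F\|^2\le\rho(M)\inf_\mu\mathcal C(\mu).$$

The weights may depend on the labels in any way. The definition covers square-loss $\ell_p$-norm MKL, and ridge regression with weights chosen by alignment, cross-validation or marginal likelihood.

## 4. Sharper Generalization Bounds

We first replace the continuum of weights by a short list that does not depend on the labels. We then derive a generalization bound and show that it is optimal.

### 4.1. Linearizing the Tail-Sum Constraint

Define the *leverage* of kernel $m$ by
$$\ell_m(\mu)=\mu_m\operatorname{tr}(A_\mu^{-1}G_m).$$
Then $d(\mu)=\sum_m\ell_m(\mu)$, so the constraint $d(\mu)\le D$ is linear in the leverages. Algorithm 1 converts a budget for the leverages into weights.

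The algorithm uses a cap $\Lambda$. Let $\gamma_+=1+\sum_m\operatorname{tr}G_m$. Let $\gamma_-\in(0,1]$ be a lower bound on the nonzero eigenvalues of all partial sums $\sum_{m\in S}G_m$. Put
$$\Lambda_0=9n\gamma_+/\gamma_-,\qquad \Lambda=\Lambda_0^{M+1}.$$
For rational inputs we can take $\gamma_-=2^{-\mathrm{poly}}$, because the nonzero eigenvalues of an integer positive semidefinite matrix have a positive integer product. Thus $\log\Lambda$ is polynomial.

> **Algorithm 1** `Saturate`
>
> **Input:** budgets $\beta\in\mathbb R_+^M$.
>
> 1. Set $\nu_m=\beta_m/\operatorname{tr}G_m$ for all $m$.
> 2. While some $m$ has $0<\nu_m<\Lambda$ and $\ell_m(\nu)<\beta_m$, double $\nu_m$ for the least such $m$.
> 3. Return $\nu$.

**Lemma 1.** *Algorithm 1 runs in polynomial time, and its output satisfies $d(\nu)\le2\sum_m\beta_m$. Moreover, $\nu\ge\mu$ coordinatewise for every $\mu\in[0,\Lambda]^M$ such that $\ell_m(\mu)\le\beta_m$ for all $m$.*

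*Proof.* The cap allows only polynomially many doublings. Initially $\ell_m(\nu)\le\beta_m$. Doubling $\nu_m$ at most doubles $\ell_m$ and does not increase any other leverage. Hence $\ell_m(\nu)\le2\beta_m$ throughout.

Let $\mu$ be as stated. If $\mu_m>0$, then $\beta_m>0$ and so $\nu_m>0$. Suppose that $r=\max_{m:\mu_m>0}\mu_m/\nu_m$ exceeds one, and let $m$ attain the maximum. Then $\nu_m<\Lambda$, so termination gives $\ell_m(\nu)\ge\beta_m$. Also $A_\mu\preceq I+rG_\nu\prec rA_\nu$. Therefore
$$\ell_m(\mu)=r\nu_m\operatorname{tr}(A_\mu^{-1}G_m)>\nu_m\operatorname{tr}(A_\nu^{-1}G_m)\ge\beta_m,$$
a contradiction. □

**Lemma 2.** *If $\mu'_m=\min(\mu_m,\Lambda)$ for all $m$, then $A_{\mu'}^{-1}\preceq A_\mu^{-1}+I/n$.*

*Proof.* One of the $M+1$ intervals $(\Lambda_0^j,\Lambda_0^{j+1}]$, $0\le j\le M$, contains no $\mu_m$. Call it $(T,T\Lambda_0]$. Split $G_\mu=G^-+G^+$ according to whether the weights lie below or above it.

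For a unit vector $v$, identity (1) gives $v=e+h^-+h^+$ with
$$\|e\|^2+\|h^-\|_{G^-}^2+\|h^+\|_{G^+}^2=v^\top A_\mu^{-1}v\le1.$$
Thus $\|h^-\|^2\le T\gamma_+$ and $\|h^+\|\le2+\sqrt{T\gamma_+}\le3\sqrt{T\gamma_+}$.

Capping leaves $G^-$ unchanged and keeps the other weights at least $T\Lambda_0$. After capping, the squared norm of $h^+$ in (1) is therefore at most $9T\gamma_+/(T\Lambda_0\gamma_-)=1/n$. Using the same decomposition for $\mu'$ proves the claim. □

**Lemma 3.** *Let $D\ge\max(1,d(\mu))$ be an integer. There is $\mu'$ with at most $6D$ nonzero entries such that $A_{\mu'}\succeq A_\mu/2$ and $d(\mu')\le12D$.*

*Proof.* Write $A=A_\mu$ and $W=I-A^{-1}$. Let
$$X_m=A^{-1/2}G_mA^{-1/2}/\operatorname{tr}(A^{-1}G_m),$$
which has trace one. Let the random matrix $X$ equal $X_m$ with probability $\ell_m(\mu)/D$, and $0$ with the remaining probability. Then $\mathbb EX=W/D$.

We construct sums $S_t$ of $t$ values of $X$ such that
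$$R_t:=I+S_t-\frac{t}{3D}W\succ0,\qquad \operatorname{tr}(WR_t^{-1})\le D.$$
This holds for $S_0=0$. If it holds at $t$, then $W\preceq DR_t$, so $R:=R_t-W/(3D)\succeq\frac23R_t$. With $Z=R^{-1}$ we have $\operatorname{tr}(WZ)\le3D/2$ and
$$\operatorname{tr}(WZ)-\operatorname{tr}(WR_t^{-1})=\frac{\operatorname{tr}(WZWR_t^{-1})}{3D}\le\frac{\operatorname{tr}(WZWZ)}{3D}.$$
Woodbury's identity gives $(R+X)^{-1}\preceq Z-ZXZ/(1+\operatorname{tr}ZX)$. Some value of $X$ satisfies
$$\frac{\operatorname{tr}(WZXZ)}{1+\operatorname{tr}ZX}\ge\frac{\mathbb E\operatorname{tr}(WZXZ)}{1+\mathbb E\operatorname{tr}ZX}\ge\frac{\operatorname{tr}(WZWZ)}{3D}.$$
Adding this value to $S_t$ completes the induction.

At $t=6D$ we obtain $S_t+2A^{-1}\succeq I$. By construction, $A^{1/2}S_tA^{1/2}=G_{\mu'}$ for some $\mu'$ with at most $6D$ nonzero entries. Hence $2A_{\mu'}\succeq G_{\mu'}+2I\succeq A$, and
$$d(\mu')=\operatorname{tr}(A_{\mu'}^{-1}G_{\mu'})\le2\operatorname{tr}S_t\le12D.\qquad\square$$

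We now define the list. Fix an integer $1\le q\le M$. Partition the kernels into $q$ groups of size at most $2M/q$, and let $j(m)$ be the group of kernel $m$.

For each power of two $1\le u\le2n$ and each $k\in\mathbb Z_{\ge0}^q$ with $|k|:=\sum_jk_j\le18q$, run Algorithm 1 with $\beta_m=uk_{j(m)}$. Let $\mathcal N_q$ be the list of outputs. Give each entry the code length
$$L=\log(2u)+(|k|+1)\log2+\log\binom{q+|k|-1}{|k|}.$$
Then $\sum_{\nu\in\mathcal N_q}e^{-L(\nu)}\le1$. The list is computed in time $2^{O(q)}\mathrm{poly}$. It depends neither on the labels nor on the order of the inputs.

**Theorem 1.** *For every $\mu\in\mathbb R_+^M$, with $D_\mu=1+d(\mu)$, some $\nu\in\mathcal N_q$ satisfies*
$$A_\nu^{-1}\preceq2A_\mu^{-1}+\frac In,\qquad d(\nu)\le72D_\mu\frac Mq,\qquad L(\nu)\le CD_\mu\log\Big(2+\frac q{D_\mu}\Big).$$

*Proof.* Apply Lemma 3 with $D=\lfloor D_\mu\rfloor\le n$, and then Lemma 2. This gives $\mu'\in[0,\Lambda]^M$ with at most $6D$ nonzero entries, $d(\mu')\le12D$, and $A_{\mu'}^{-1}\preceq2A_\mu^{-1}+I/n$.

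Let $u$ be the least power of two with $u\ge\max(1,D/q)$, and put
$$k_j=\Big\lceil\max_{m:\,j(m)=j}\ell_m(\mu')/u\Big\rceil.$$
Then $|k|\le12D/u+\min(q,6D)\le18q$. Either $u=1$ or $u<2D/q$, and in both cases $u|k|\le18D$.

The budgets $uk_{j(m)}$ dominate the leverages of $\mu'$. By Lemma 1, the corresponding entry satisfies $\nu\ge\mu'$ and $d(\nu)\le2(2M/q)u|k|\le72DM/q$.

Finally, $\log\binom{q+i-1}{i}\le i\log(e(1+q/i))$, and the right side increases with $i$. Since $|k|\le18D_\mu$ and $u\le2D_\mu$, the bound on $L$ follows. □

Define
$$\mathcal B_q=\inf_\mu\Big\{b(\mu)+D_\mu\Big[\frac Mq+\log\Big(2+\frac q{D_\mu}\Big)\Big]\Big\}.$$
Since $\|F\|^2\le n$, Theorem 1 implies
$$\min_{\nu\in\mathcal N_q}\{1+b(\nu)+d(\nu)+L(\nu)\}\le C\mathcal B_q.\tag{3}$$

### 4.2. A Generalization Bound for Arbitrary Kernels

**Theorem 2.** *Let $n\ge2$. There is a predictor $\hat\eta$, trained on $n-1$ i.i.d. examples and evaluated in time $2^{O(q)}\mathrm{poly}$, such that at a fresh input $x$,*
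$$\mathbb E\|\hat\eta(x)-\eta(x)\|^2\le\frac Cn\,\mathbb E\,\mathcal B_q.$$
*Here $\mathcal B_q$ is evaluated on $n$ i.i.d. inputs.*

*Proof.* Consider $n$ i.i.d. examples and build $\mathcal N_q$ from their inputs. For $\nu\in\mathcal N_q$, let $H^{(t)}$ be the matrix $H_\nu$ formed from the first $t$ inputs only. Let $p_{\nu,t}$ be the Euclidean projection of $\sum_{i<t}H^{(t)}_{ti}Y_i$ onto the probability simplex. This is the forecaster of Azoury and Warmuth (2001), followed by a projection.

Over the rounds $\lceil n/2\rceil\le t\le n$, let $\hat p_t$ be the exponentially weighted average of the $p_{\nu,t}$, with initial weights $e^{-L(\nu)}$ and learning rate $1/4$. The function $p\mapsto e^{-\|p-Y_t\|^2/4}$ is concave on the simplex. The standard bound for exp-concave losses (Cesa-Bianchi & Lugosi, 2006, Section 3.3) therefore gives, for every $\nu$,
$$\sum_t\|\hat p_t-Y_t\|^2\le\sum_t\|p_{\nu,t}-Y_t\|^2+4L(\nu).$$
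Take $\nu$ to be the first minimizer in (3), which is a symmetric function of the inputs. Both forecasts at round $t$ depend only on the inputs and on earlier labels. After taking expectations, we may therefore replace $Y_t$ by $\eta(x_t)$ on both sides.

Let $Y^{(t)},F^{(t)}$ consist of the first $t$ rows. By exchangeability of the first $t$ examples,
$$\mathbb E\|p_{\nu,t}-\eta(x_t)\|^2\le\frac1t\mathbb E\big\|(H^{(t)}-\operatorname{diag}H^{(t)})Y^{(t)}-F^{(t)}\big\|^2\le\frac4t\mathbb E[b(\nu)+d(\nu)].$$
The last step uses (2) and $\sum_i(H^{(t)}_{ii})^2\le\operatorname{tr}H^{(t)}$. It also uses that passing to a subsample increases neither $b$, by (1), nor $d$, by eigenvalue interlacing.

Thus for a uniformly random round $t$,
$$\mathbb E\|\hat p_t-\eta(x_t)\|^2\le\frac8n\mathbb E[b(\nu)+d(\nu)+L(\nu)].$$
To predict at $x$, draw such a $t$, insert $x$ at position $t$ of the training sequence, and output $\hat p_t$. Inequality (3) finishes the proof. □

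This gives a fast rate for the nonconvex tail-sum class itself.

**Corollary 1.** *Suppose that an unknown combination $\kappa_\mu=\sum_m\mu_m\kappa_m$ of Mercer kernels satisfies $\sum_{k=1}^K\|\eta_k\|^2_{\kappa_\mu}\le1$. Suppose also that the eigenvalues of its integral operator satisfy $\sum_{j>\zeta}\lambda_j\le\tau$. With $q=M$, and without knowing $\mu$, $\zeta$ or $\tau$,*
$$\mathbb E\|\hat\eta(x)-\eta(x)\|^2\le C\Big(\frac{(1+\zeta)\log M}{n}+\sqrt{\frac{\tau\log M}{n}}\Big).$$

*Proof.* For $r>0$ we have $b(r\mu)\le1/r$. Splitting the Mercer expansion after $\zeta$ terms and using subadditivity gives $\mathbb E\,d(r\mu)\le\zeta+nr\tau$. Apply Theorem 2 and optimize $r$. □

The same bounds control classification under a margin condition. Suppose the two largest class probabilities always differ by at least $\Delta$. At each input, the excess error of $\arg\max_k\hat\eta_k$ is at most $\sqrt2\|\hat\eta-\eta\|$, and it is either zero or at least $\Delta$. It is therefore at most $2\|\hat\eta-\eta\|^2/\Delta$.

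### 4.3. A Matching Lower Bound

The logarithm is necessary, by the usual argument for sparse regression (Raskutti, Wainwright & Yu, 2011).

**Theorem 3.** *For all integers $M\ge2$ and $D\ge1$, and infinitely many $n$, there are $M$ kernels on a finite set and a family of functions $\eta$, each with $\inf_\mu\mathcal C(\mu)\le10D$, on which every estimator has worst-case mean squared error at least*
$$c\,D\log(2+M/D)/n.$$
*The inputs may be i.i.d. uniform, or fixed with every point occurring equally often.*

*Proof.* Let $J$ be the largest power of two not exceeding $\max(8,M/D)$, and let $n$ be a multiple of $DJ$. Let $\chi_1,\dots,\chi_J$ be the rows of a Hadamard matrix. On $[D]\times[J]$, put $\phi_{aj}(a',v)=1_{a=a'}\chi_j(v)$.

If $M\ge8D$, use the kernels $1+\phi_{aj}\otimes\phi_{aj}$, padded with constant kernels. Otherwise let every kernel equal $1+\sum_{a,j}\phi_{aj}\otimes\phi_{aj}$. For $(j_1,\dots,j_D)\in[J]^D$, set
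$$\eta_1=1-\eta_2=\frac12+\delta\sum_a\phi_{aj_a},\qquad\delta^2=\frac{D\log J}{16n}.$$
The columns of $F$ lie in the range of a combination of rank at most $8D+1$. Scaling up this combination gives $\inf\mathcal C\le10D$.

Draw the $j_a$ independently and uniformly. Given the other indices, the information in the sample about $j_a$ is at most $4\delta^2n/D=\frac14\log J$. By Fano's inequality, every estimate of $j_a$ is wrong with probability at least $5/12$.

Two choices of $j_a$ differ on block $a$ by squared $L_2$ distance $4\delta^2/D$. The expected error on that block is thus at least $5\delta^2/(12D)$. Sum over the blocks. □

### 4.4. Comparison with Related Work

**Local complexity bounds.** Theorem 2 depends on the spectrum of the combined kernel. Bounds that add the complexities of the active kernels correspond to $\sum_md(\mu_me_m)$, which can approach $M\,d(\mu)$ when the kernels overlap. No incoherence parameter enters our bound.

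**Grid search.** Aggregating over a grid of weights costs an additive term of order at least $M/n$. Known sparsification results reduce this, but discretizing the remaining weights still depends on their range. Discretizing the leverages removes that dependence and gives the exact order.

**Class size.** The bound of Anonymous concerns smooth margin losses for a fixed kernel and contains powers of $\log K$ and $\log n$. Ours concerns the square loss, includes the choice of kernel, and has neither factor.

## 5. Multi-Class Multiple Kernel Learning

The predictor of Theorem 2 is a mixture. We now give an algorithm that outputs a single kernel, and prove that its running time is optimal.

### 5.1. Lev-MKL

> **Algorithm 2** `Lev-MKL`
>
> **Input:** $G_1,\dots,G_M$, labels $Y$, and an integer $1\le q\le M$.
>
> 1. Compute $\mathcal N_q$.
> 2. Return $\hat\mu\in\mathcal N_q$ minimizing $\operatorname{tr}(Y^\top A_\nu^{-1}Y)+8d(\nu)+32L(\nu)$ over $\nu\in\mathcal N_q$.

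**Theorem 4.** *`Lev-MKL` runs in time $2^{O(q)}\mathrm{poly}$ and satisfies $\mathbb E\|H_{\hat\mu}Y-F\|^2\le C\mathcal B_q$. Its price is $O(M/q+\log M)$.*

*Proof.* We follow the model selection method of Birgé and Massart (2001). Let $\Xi=Y-F$. For a fixed matrix $0\preceq H\preceq I$, put
$$Z=\|H^{1/2}\Xi\|=\max_{\|U\|\le1}\langle H^{1/2}U,\Xi\rangle.$$
Then $\mathbb EZ\le\sqrt{\operatorname{tr}H}$. If $U$ attains the maximum, changing label $i$ lowers $Z$ by at most $\sqrt2$ times the norm of row $i$ of $H^{1/2}U$. The squares of these amounts sum to at most $2$.

For a function of independent variables whose largest one-coordinate decreases have squares summing to at most $v$, we have $\Pr(Z>\mathbb EZ+t)\le e^{-t^2/(2v)}$ (Boucheron, Lugosi & Massart, 2013, Theorem 6.7). Hence
$$\Pr\big(Z>\sqrt{\operatorname{tr}H}+t\big)\le e^{-t^2/4}.\tag{4}$$

Fix $\nu\in\mathcal N_q$ and let $Z_{\nu'}=\|H_{\nu+\nu'}^{1/2}\Xi\|$. By (4), subadditivity and a union bound, there is a random variable $\xi\ge0$ with $\mathbb E\xi\le1$ such that
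$$Z_{\nu'}^2\le2d(\nu)+2d(\nu')+8L(\nu')+8\xi\qquad\text{for all }\nu'\in\mathcal N_q.\tag{5}$$

Put $\hat h=H_{\hat\mu}Y$, $h=H_\nu F$ and $\hat e=\|\hat h-F\|^2+\|\hat h\|^2_{G_{\hat\mu}}$. The choice of $\hat\mu$ and identity (1) give
$$\hat e+8d(\hat\mu)+32L(\hat\mu)\le b(\nu)+8d(\nu)+32L(\nu)+2\langle\Xi,\hat h-h\rangle.$$
Also by (1),
$$\|\hat h-h\|^2_{H_{\nu+\hat\mu}}=\|\hat h-h\|^2+\|\hat h-h\|^2_{G_{\nu+\hat\mu}}\le2(\hat e+b(\nu)).$$
The Cauchy–Schwarz inequality now yields $2\langle\Xi,\hat h-h\rangle\le4Z_{\hat\mu}^2+\frac12(\hat e+b(\nu))$. Substituting (5), we obtain
$$\mathbb E\hat e\le3b(\nu)+32d(\nu)+64L(\nu)+64.$$
Apply (3). □

### 5.2. Optimality of the Running Time

The randomized exponential time hypothesis (rETH) asserts that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$. It is the randomized form of the hypothesis of Impagliazzo and Paturi (2001).

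Call an integer function $q$ *regular* if it is computable in polynomial time, $\log_2M\le q(M)\le M$, and $0\le q(M+1)-q(M)\le1$.

**Theorem 5.** *Assume rETH and let $q$ be regular. No MKL algorithm running in time $2^{O(q(M))}\mathrm{poly}$ has price $o(M/q(M))$. This holds even if $K=2$, the algorithm is also given $F$, and*
$$\kappa_m(x,x')=2^{-(x_m-x'_m)^2},$$
*where $x_m$ is the $m$-th coordinate of $x$.*

The reduction makes the signal representable only by sets of kernels that connect two nodes of a network. Every kernel that is used also fits noise on its own part of the sample. A good predictor must therefore use a small connecting set, and such a set encodes a satisfying assignment.

*Proof.* Suppose such an algorithm exists, with price $\rho$. Fix an integer $g\ge2$. Let $\varphi$ be a 3-CNF formula on $N=gw$ variables, where $N$ is large. Let $M$ be least with $q(M+2)\ge N/g^2$. We use $M+2$ kernels. By regularity, for large $N$,
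$$q(M+2)\le N/g^2+1,\qquad3\le M\le2^{N/g^2+1},\qquad\rho(M+2)\le\frac M{800N}.\tag{6}$$

**Step 1: a monotone formula.** Split the variables into $g$ blocks of $w$ variables. A *piece* is a pair $(i,a)$, where $i\in[g]$ and $a\in\{0,\dots,2^w-1\}$ encodes an assignment to block $i$. A piece satisfies a clause if it makes one of its literals true.

For each piece independently, let $\Gamma(i,a)$ consist of $2w$ independent uniform draws from $[M]$. A set $S\subseteq[M]$ *exposes* the piece if $\Gamma(i,a)\subseteq S$. The probability that some $S$ with $|S|\le M/2$ exposes $M$ pieces is at most
$$2^M(g2^w)^M2^{-2wM}\le2^{-M}.\tag{7}$$

With $P=wM^2$, define
$$\Phi(S)=\bigwedge_{p=1}^{P}\ \bigvee_{r\in\mathbb Z_p^g}\ \bigwedge_{\text{clauses }\psi}\ \bigvee_{\substack{(i,a)\text{ satisfies }\psi\\ a\equiv r_i\ (\mathrm{mod}\ p)}}\ \bigwedge_{m\in\Gamma(i,a)}[m\in S].$$
This formula has size at most $P^{g+1}2^w\mathrm{poly}(N)=2^{O(N/g)}$. It has two properties.

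(a) *If $\varphi$ is satisfiable, then $\Phi(S^*)$ holds for some $S^*$ with $|S^*|\le2N$.*

Indeed, for a satisfying assignment $(a_1,\dots,a_g)$, take $S^*=\bigcup_i\Gamma(i,a_i)$ and $r_i=a_i\bmod p$.

(b) *If $\Phi(S)$ holds and $S$ exposes fewer than $M$ pieces, then $\varphi$ is satisfiable.*

To see this, multiply $|a-a'|$ over all pairs of distinct exposed pieces in a common block. The product is a positive integer below $2^{P-1}$. Since $\operatorname{lcm}(1,\dots,P)\ge2^{P-1}$ (Farhi, 2009), some $p\le P$ divides none of the differences. For this $p$, the vector $r$ supplied by $\Phi$ matches at most one exposed piece in each block. Together these pieces satisfy every clause.

**Step 2: a network.** Turn $\Phi$ into a network with two terminals. A leaf $[m\in S]$ becomes an edge labelled $m$. Conjunctions become series compositions and disjunctions become parallel compositions. An empty disjunction has no edge.

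Replace each vertex by a path with one node for each incident edge, and at least one node. Call the new edges *free*. The labelled edges are now disjoint.

Give the nodes signs $\sigma_v\in\{\pm1\}$, opposite at the two ends of each labelled edge. Subdivide every free edge whose ends have the same sign, giving the new node the opposite sign. Label the edges of each free path alternately $M+1$ and $M+2$.

Let $s,t$ be nodes on the two terminal paths. The resulting graph has $V=2^{O(N/g)}$ nodes and the following properties:

- The edges with any one label form a matching.
- Every edge joins opposite signs.
- The edges with labels in $S\cup\{M+1,M+2\}$ connect $s$ to $t$ exactly when $\Phi(S)$ holds.

**Step 3: the sample.** Set
$$J=400M+2V+2,\quad n_1=VMJ,\quad\varepsilon=\frac1{100VMn_1},\quad n_2=\frac{200n_1}{\varepsilon}.$$
The *core sites* are the nodes of two copies of the graph. Each kernel also has $J$ *private sites*. The sample contains every core site $n_1$ times and every private site $n_2$ times. Its size is $n=2^{O(N/g)}$. We identify a function on sites with a vector in $\mathbb R^n$.

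For each $m$, partition the sites into cells:

- one cell for the two ends of each edge labelled $m$, in each copy;
- one cell for each private site of $m$;
- one *remainder cell* containing all other sites.

Let coordinate $m$ take the values $n,2n,3n,\dots$ on these cells. If $B_m$ is the matrix of cell indicators, then $G_m=B_mQ_mB_m^\top$, where $Q_m$ has unit diagonal and off-diagonal entries at most $2^{-n^2}$. Hence $G_m$ has the same range as $B_m$, and
$$G_m\succeq\tfrac12B_mB_m^\top,\qquad\|G_m-B_mB_m^\top\|_{\rm op}\le1.\tag{8}$$
The entries of $G_m$ are rational numbers with $\mathrm{poly}(n)$ bits.

Let $f$ equal $\sigma_s$ at $s$ and $-\sigma_t$ at $t$ in the first copy. Give it the opposite values in the second copy, and zero elsewhere. Put $\eta_1=1-\eta_2=\frac12+\frac14f$ and draw the labels. The difference $y$ of the two columns of $Y$ lies in $\{\pm1\}^n$ and has mean $f/2$.

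**Step 4: a satisfiable formula gives a good kernel.** Let $S^*$ be as in (a), and let $G$ be the sum of the $G_m$ over $S^*\cup\{M+1,M+2\}$.

For an edge $vv'$ we have $e_v+e_{v'}=\sigma_v(\sigma_ve_v-\sigma_{v'}e_{v'})$. Telescoping along a path from $s$ to $t$ in each copy shows that $f$ lies in the range of $G$. So does the constant vector, and hence so do both columns of $F$.

This range is contained in the span of the constant vector, the core sites, and the private sites of the selected kernels. Scaling $G$ up therefore gives
$$\inf_\mu\mathcal C(\mu)\le2+2V+(2N+2)J\le5NJ.\tag{9}$$

**Step 5: good weights reveal a small connecting set.** Let $\bar y$ be the projection of $y$ onto functions of the site. Let $\Pi_m$ be the projection onto the span of the indicators of the private sites of $m$. With probability at least $0.96$,
$$\|\bar y\|^2\le100n_1,\qquad\|\Pi_my\|^2\ge J/2\quad\text{for all }m\in[M].\tag{10}$$
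For the first inequality, $\|f/2\|^2=n_1$ and there are at most $n_1$ sites. So $\mathbb E\|\bar y\|^2\le2n_1$, and Markov's inequality applies. For the second, $\|\Pi_my\|^2$ is a sum of $J$ independent variables of mean one and variance at most two. Chebyshev's inequality bounds the total failure probability by $8M/J\le1/50$.

Assume (10). For arbitrary weights $\nu$, let $S(\nu)=\{m\in[M]:\nu_m\ge\varepsilon\}$. We claim that
$$\|H_\nu Y-F\|^2<MJ/16\quad\Longrightarrow\quad|S(\nu)|\le M/2\ \text{ and }\ \Phi(S(\nu)).\tag{11}$$
We have $H_\nu y=H_\nu\bar y$ and $\|H_\nu Y-F\|^2\ge\frac12\|H_\nu\bar y-f/2\|^2$. It thus suffices to prove $\|H_\nu\bar y-f/2\|^2\ge MJ/8$ whenever the conclusion fails.

*Case 1: $|S(\nu)|>M/2$.* Put $\Pi=\sum_{m\in S(\nu)}\Pi_m$. By (8), $A_\nu\succeq\frac12\varepsilon n_2\Pi=100n_1\Pi$. Therefore
$$\|\Pi A_\nu^{-1}\bar y\|^2\le\frac{\bar y^\top A_\nu^{-1}\bar y}{100n_1}\le1.$$
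Since $\Pi f=0$,
$$\|H_\nu\bar y-f/2\|\ge\|\Pi\bar y\|-1\ge\tfrac12\sqrt{MJ}-1\ge\sqrt{MJ/8}.$$

*Case 2: $\Phi(S(\nu))$ is false.* Consider the component of $s$ under the labels $S(\nu)\cup\{M+1,M+2\}$. It does not contain $t$. Let $z$ equal $\sigma$ on this component in the first copy, $-\sigma$ on it in the second copy, and zero elsewhere. Then
$$\langle z,f/2\rangle=n_1,\qquad\|z\|^2\le2Vn_1.$$

The vector $z$ is orthogonal to all private cells. It is orthogonal to every remainder cell because the two copies cancel. For $m\in S(\nu)\cup\{M+1,M+2\}$ it is also orthogonal to the edge cells of $m$, so $G_mz=0$.

For any other $m$, the edge cells contain $2n_1$ sample points each, so (8) gives $\|G_mz\|\le3n_1\|z\|$. Hence $\|H_\nu z\|\le\|G_\nu z\|\le3M\varepsilon n_1\|z\|$, and
$$|\langle z,H_\nu\bar y\rangle|\le\frac3{100V}\sqrt{2Vn_1}\sqrt{100n_1}\le\frac{n_1}2.$$
It follows that
$$\|H_\nu\bar y-f/2\|^2\ge\frac{(n_1/2)^2}{2Vn_1}=\frac{MJ}8.$$
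This proves (11) simultaneously for all $\nu$, including weights chosen from the labels.

**Step 6: deciding $\varphi$.** Run the algorithm on the constructed sample. Accept if $|S(\hat\mu)|\le M/2$ and $\Phi(S(\hat\mu))$ holds.

If $\varphi$ is unsatisfiable, then (7) and (b) bound the acceptance probability by $2^{-M}$. If $\varphi$ is satisfiable, then (6) and (9) bound the expected loss by $MJ/160$. Markov's inequality, (10) and (11) then give acceptance probability at least $0.86$.

The total running time is $2^{O(N/g)}$, with a constant in the exponent that does not depend on $g$. Taking $g$ large contradicts rETH. □

### 5.3. The Exact Price

**Corollary 2.** *The optimal price among all MKL algorithms is $\Theta(\log M)$. Under rETH, for every regular $q$, the optimal price in time $2^{O(q)}\mathrm{poly}$ is*
$$\Theta\Big(\frac Mq+\log M\Big),$$
*in the sense that this order is attained and no price of smaller order is possible. In polynomial time it is $\Theta(M/\log M)$.*

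*Proof.* Theorem 4 gives the upper bounds. Theorem 3 with $D=1$ shows that every price is at least $c\log M$. A price of order $o(M/q+\log M)$ would therefore force $\log M=o(M/q)$, and so would be $o(M/q)$. Theorem 5 excludes this. For polynomial time, take $q=\lceil\log_2M\rceil$. □

The same threshold holds for the optimization problem. Given $F$, inequality (3) yields a polynomial-time $O(M/\log M)$-approximate minimizer of $\mathcal C$. By (2), any approximation ratio is also a price, so Theorem 5 excludes ratio $o(M/\log M)$. Under rETH, no relaxation and rounding of the tail-sum criterion can therefore do asymptotically better in polynomial time.

## 6. Conclusion

The fast rate of the best kernel combination is attainable at a logarithmic price, for arbitrary kernels and any number of classes. Under rETH, learning the kernel weights in polynomial time raises the price to $\Theta(M/\log M)$. A search over leverage budgets attains both extremes and the whole trade-off between them.

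These are worst-case results for the square loss. The statistical lower bound applies to every estimator. The computational lower bound concerns the in-sample risk of ridge regression with learned nonnegative weights, and it does not cover predictors of other forms.

## References

Anonymous. Multi-class kernel learning: Fast rate and algorithms. Manuscript.

Arlot, S. and Bach, F. Data-driven calibration of linear estimators with minimal penalties. *NIPS*, 2009.

Azoury, K. and Warmuth, M. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

Batson, J., Spielman, D., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41, 2012.

Birgé, L. and Massart, P. Gaussian model selection. *Journal of the European Mathematical Society*, 3, 2001.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

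Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Chandrasekaran, G., Meka, R., and Stavropoulos, K. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

Cohen, M., Nelson, J., and Woodruff, D. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

Cortes, C. Can learning kernels help performance? Invited talk, *ICML*, 2009.

Cortes, C., Kloft, M., and Mohri, M. Learning kernels using local Rademacher complexity. *NIPS*, 2013.

Cortes, C., Mohri, M., and Rostamizadeh, A. Generalization bounds for learning kernels. *ICML*, 2010.

Dalalyan, A. and Salmon, J. Sharp oracle inequalities for aggregation of affine estimators. *Annals of Statistics*, 40, 2012.

de Carli Silva, M., Harvey, N., and Sato, C. Sparse sums of positive semidefinite matrices. *ACM Transactions on Algorithms*, 12, 2016.

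Farhi, B. An identity involving the least common multiple of binomial coefficients and its application. *American Mathematical Monthly*, 116, 2009.

Foster, D., Karloff, H., and Thaler, J. Variable selection is hard. *COLT*, 2015.

Halldórsson, M. Approximations of weighted independent set and hereditary subset problems. *Journal of Graph Algorithms and Applications*, 4, 2000.

Impagliazzo, R. and Paturi, R. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62, 2001.

Kloft, M. and Blanchard, G. The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. arXiv:1103.0790, 2011.

Koltchinskii, V. and Yuan, M. Sparsity in multiple kernel learning. *Annals of Statistics*, 38, 2010.

Lin, H., Mirrokni, V., and Woodruff, D. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

Marx, D. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79, 2013.

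Mendelson, S. Geometric parameters of kernel machines. *COLT*, 2002.

Raskutti, G., Wainwright, M., and Yu, B. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57, 2011.

Srebro, N. and Ben-David, S. Learning bounds for support vector machines with learned kernels. *COLT*, 2006.

Suzuki, T. Fast learning rate of non-sparse multiple kernel learning and optimal regularization strategies. arXiv:1111.3781, 2011.

Suzuki, T. PAC-Bayesian bound for Gaussian process regression and multiple kernel additive model. *COLT*, 2012.

Umans, C. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

Yates, R. A framework for uplink power control in cellular radio systems. *IEEE Journal on Selected Areas in Communications*, 13, 1995.

Zhang, Y., Wainwright, M., and Jordan, M. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.
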